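# Load Shaping with Polylogarithmically Many Price Broadcasts for Single-Session Electric Vehicles of Bounded Charging Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many price broadcasts an aggregator needs to schedule Plug-in Electric Vehicles (PEVs) when it observes only the total load on each feeder. Suppose that each vehicle only charges, with a constant charger rating, during one parking interval of at most $w$ slots, and needs at most $K$ slots at full power. We give a deterministic protocol with $O(K^2\log^2 w\,\log^2(1/\varepsilon))$ price rounds for any convex objective and constraints on the feeder loads. It finds a load that satisfies these constraints and costs no more than the optimum. One final dispatch message then yields feasible charging schedules that match this load to relative error $\varepsilon$. The number of rounds does not depend on the number of vehicles, feeders or time slots, and no regularization is used. We also show that restrictions of this kind are necessary. With interrupted availability, one vehicle with $K=1$ can force $\Omega(T)$ rounds on a horizon of $T$ slots. With time-varying power limits, $N$ vehicles and degradation weight $\sigma$, every randomized protocol needs $\Omega(\min\{T,\sqrt{N/\sigma}\})$ rounds.**

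***Index Terms*—Distributed algorithms, Electric vehicles, Load shaping, Communication complexity, Monge matrices.**

## I. Introduction

In price-based charging, an aggregator announces a price for each time slot, every vehicle computes its cheapest schedule, and the schedules are summed. Each such round involves the whole fleet, so the number of rounds largely determines the burden of coordination.

Early protocols for valley filling were given in [2], [3]. Le Floch, Belletti and Moura [1] asked for the number of rounds needed to reach a given precision. For $N$ vehicles and a quadratic degradation penalty of weight $\sigma$, their dual gradient method takes $O((1+N/\sigma)\log(1/\varepsilon))$ rounds. Under feeder limits their rate is sublinear. They observed a tradeoff: a large $\sigma$ speeds up convergence but spoils the load shape.

Other methods improve this bound without removing the polynomial dependence. Acceleration [4] replaces $1+N/\sigma$ by its square root. The Frank–Wolfe protocol of [5] allows $\sigma=0$ and broadcasts only an ordering of the slots, but takes $O(1/\varepsilon)$ rounds. Cutting-plane methods work with aggregate demand alone [6], and take a number of rounds nearly linear in the number of prices. Charging sets are generalized polymatroids [7], so decomposable submodular minimization also applies. Its bounds [8], [9] are polynomial in the size of a component, which here is the parking time.

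We show that the standard valley-filling model admits a much smaller bound. The contributions are as follows.

- For single-session, charge-only vehicles with constant ratings, $O(K^2\log^2w\,\log^2(1/\varepsilon))$ rounds suffice under any convex network model, with $\sigma=0$ (Theorem 1). To our knowledge, this is the first bound for this model that is polylogarithmic in the accuracy, the horizon and the parking time together, for bounded $K$.
- Such a bound is impossible with interrupted availability (Theorem 2) or with time-varying power limits (Theorem 3). The latter result shows that $\sqrt{N/\sigma}$ is the optimal dependence on $N/\sigma$ in the general model of [1], for long horizons.

The main idea is to cut each vehicle into two one-sided vehicles. The unknown fleet then enters the problem only through Monge matrices, whose entries can be isolated by four price signals. We borrow the strategy of repeatedly approximating the remaining flexibility within a multiplicative factor from Axiotis et al. [8], and the search of monotone matrices from Aggarwal et al. [10]. The lower bounds build on the hidden-set and simplex examples of [11], [12].

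Section II states the model. Section III splits the fleet and shows what prices can measure. Section IV gives the protocol and its analysis. Section V proves the lower bounds.

TABLE I: Nomenclature

| Symbol | Description |
|---|---|
| $N,\ S,\ T$ | Numbers of vehicles, feeders and slots |
| $I_n,\ P_n,\ E_n$ | Parking interval, rating and energy of vehicle $n$ |
| $K$ | Upper bound on $E_n/P_n$ |
| $w$ | Upper bound on the length of $I_n$ |
| $x_d,\ \mathcal E_d$ | Load vector and total energy of feeder $d$ |
| $H$ | Network cost, including constraints |

## II. Problem formulation

Slots have unit length, and $[a,b]$ denotes an interval of integers.

### A. PEV charging constraints

For an interval $I\subseteq[1,T]$, let
$$\Delta(I,k)=\Big\{u\in\mathbb R^T:\ 0\le u^t\le1,\ \ u^t=0\text{ for }t\notin I,\ \ \sum_tu^t=k\Big\}.$$
Vehicle $n$ chooses a schedule in the nonempty set
$$\Omega_n=P_n\,\Delta(I_n,E_n/P_n).\tag{1}$$
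The data $(I_n,P_n,E_n)$ are private and may differ arbitrarily between vehicles. The aggregator knows integers $K$ and $w$, with $1\le K\le w$ and $w\ge2$, such that $E_n\le KP_n$ and $|I_n|\le w$ for all $n$.

### B. Objective

Each vehicle is attached to one feeder. Let $x_d$ be the sum of the schedules on feeder $d$, and $\mathcal E_d$ the sum of their energies. The problem is
$$H^*=\min\{H(x_1,\dots,x_S):\ u_n\in\Omega_n\ \ \forall n\},\tag{2}$$
where $H$ is a known closed convex function that may take the value $+\infty$. We assume that $H^*$ is finite.

The load-shaping objective of [1] with $\sigma=0$ is $H=\|D+\sum_dx_d\|^2$, where $D$ is the net load. Feeder limits, linearized voltage limits and convex power flow models are included by setting $H=+\infty$ where they fail.

### C. Communication

In one *round*, the aggregator sends each feeder a price vector with distinct entries. Every vehicle computes its cheapest schedule, and the aggregator reads the totals $x_d$. It learns nothing else. Only the order of the prices matters.

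After the last round, the aggregator sends each feeder one *dispatch message*, from which every vehicle computes its final schedule without replying. Some such message is needed, because without regularization the optimum is generally not the unique response to any price. We count rounds and assume exact arithmetic.

*Remark 1:* The vehicles of [1] minimize $p^Tu+\sigma\|u\|^2$. Prices spaced at least $2\sigma\max_nP_n$ apart make them fill their cheapest slots first, so the protocol runs on such vehicles too. It still optimizes (2), which has no degradation term.

## III. Splitting the fleet

All feeders are treated in the same way and in parallel, so we describe one.

### A. Vehicle types

Write $E_n/P_n=k+\theta$, with $k$ an integer and $0\le\theta<1$. Then
$$\Omega_n=(1-\theta)P_n\,\Delta(I_n,k)+\theta P_n\,\Delta(I_n,k+1),$$
where the last term is omitted if $\theta=0$. Indeed, both sides have the same minimum cost at every price.

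We therefore regard the vehicle as mass $(1-\theta)P_n$ of *type* $(I_n,k)$ and mass $\theta P_n$ of type $(I_n,k+1)$. Let $m(I,k)$ be the total mass of type $(I,k)$, for $1\le k\le K$. A schedule for each type gives a schedule for each vehicle.

If $U$ consists of the cheapest $|U|$ slots, the observed load in $U$ is
$$f(U)=\sum_{I,k}m(I,k)\min\{k,|U\cap I|\}.\tag{3}$$
Thus one round evaluates $f$ on any nested family of sets. We add dummy slots $0$ and $T+1$, whose load is zero.

### B. Measuring the fleet with prices

A *frame* is a quadruple $0\le a<\ell<r<b\le T+1$. Its *span* is $[a,b]$. Put $A=\ell-a$ and $B=b-r$. The windows of the frame are
$$I_{\alpha\beta}=[\ell+1-\alpha,\ r-1+\beta],\qquad 1\le\alpha\le A,\quad1\le\beta\le B.$$
For $1\le k\le r-\ell$, define on $[0,A]\times[0,B]$
$$g(\alpha,\beta)=\sum_{\alpha'\le\alpha,\ \beta'\le\beta}m(I_{\alpha'\beta'},k).\tag{4}$$
A *chain* is a set of pairs $(\alpha,\beta)$ that is totally ordered coordinatewise.

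*Lemma 1:* Take frames with disjoint spans, and for each frame a value $k\le r-\ell$ and a chain. Four rounds determine $g$ on all these chains.

*Proof:* Fix a frame. Let $O$ be the union of the spans to its left, and let $F$ be a set of $k-1$ slots strictly between $\ell$ and $r$. Since $g=0$ when $\alpha\beta=0$, assume $\alpha,\beta\ge1$. Put
$$U_{00}=O\cup F\cup[a,\ell-\alpha]\cup[r+\beta,b].$$
Obtain $U_{10}$ by replacing slot $\ell-\alpha$ with $\ell$. Obtain $U_{01}$ by replacing slot $r+\beta$ with $r$, and $U_{11}$ by making both replacements. We claim that
$$g(\alpha,\beta)=f(U_{10})+f(U_{01})-f(U_{00})-f(U_{11}).\tag{5}$$

A type $(I,k')$ contributes to the right side only if both replacements change $|U\cap I|$. If $I$ contains $\ell-\alpha$ but not $\ell$, it lies to the left of $\ell$, and the second replacement has no effect. The symmetric case is the same. So a contributing interval contains $\ell$ and $r$, and contains neither $\ell-\alpha$ nor $r+\beta$.

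For such an interval, $U_{00}\cap I=F$. Its contribution per unit mass is
$$2\min\{k',k\}-\min\{k',k-1\}-\min\{k',k+1\},$$
which is $1$ if $k'=k$ and $0$ otherwise. This proves (5).

Each of the four sets grows as $(\alpha,\beta)$ descends along a chain. Because $O$ contains all earlier spans, the families of successive frames join into four nested families. Each takes one round. □

We now assign windows to frames. Let block $q$ be the interval $[2K(q-1)+1,\,2Kq]$. Its *level* $\nu$ is the largest integer $\nu\le\lceil\log_2w\rceil$ such that $2^\nu$ divides $q$. For each block inside the horizon, take the frame with

- $[\ell,r]$ equal to block $q$;
- $a$ equal to the first slot of block $q-2^\nu$, or $0$ if that is larger;
- $b$ equal to the last slot of block $q+2^\nu$, or $T+1$ if that is smaller.

The windows of this frame are those that contain block $q$ and neither of the blocks $q\pm2^\nu$.

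Call a window *long* if it contains a block. The blocks of a long window are consecutive and fewer than $w$, so exactly one of them has the highest level. The window belongs to the frame of that block and to no other.

A *class* is one of these frames together with a value $k\le K$. Its total mass is $M=g(A,B)$. Frames with equal level and equal $q/2^\nu$ modulo $3$ have disjoint spans. Hence, for fixed $k$, one chain in every frame can be evaluated in $O(\log w)$ rounds. We call this a *sweep*. Note that $A,B\le4w^2$.

The remaining windows are *short*, and have fewer than $4K$ slots. We learn their masses exactly. The frame $(\ell-1,\ \ell,\ \ell+k,\ \min\{\ell+4K,T+1\})$ has $A=1$, so one chain gives $m(I,k)$ for all short $I$ that start at $\ell$ and have $|I|>k$. Grouping the starts modulo $4K+2$, this takes $O(K^2)$ rounds in total.

Types with $|I|=k$ have a fixed load. To find their total, first use $K$ sweeps to obtain $g(\alpha,B)$ in every class. This gives $M$, and the mass of long windows with each start and each $k$. Then broadcast prices that increase with time. Every type charges in its first $k$ slots, so the load of all other types is known and can be subtracted.

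### C. One-sided plans

Fix a class and cut its block in the middle. Then $I_{\alpha\beta}$ is the disjoint union of
$$I^-_\alpha=[\ell+1-\alpha,\ \ell+K-1],\qquad I^+_\beta=[\ell+K,\ r-1+\beta].$$
Each part has at least $K$ slots.

A *plan* for the class consists of masses $n^-(\alpha,j),\,n^+(\beta,j)\ge0$ for $1\le j\le k$, with a load vector in each of the sets
$$n^-(\alpha,j)\,\Delta(I^-_\alpha,j),\qquad n^+(\beta,j)\,\Delta(I^+_\beta,j).$$
For $1\le i\le k$, put
$$L_i(\alpha)=\sum_{\alpha'\le\alpha}\ \sum_{j\ge i}n^-(\alpha',j),\qquad R_i(\beta)=\sum_{\beta'\le\beta}\ \sum_{j\ge k+1-i}n^+(\beta',j).$$
We require
$$L_i(A)+R_i(B)=M\qquad(1\le i\le k).\tag{6}$$
Summing (6) over $i$ shows that the planned energy of the class is $kM$.

A plan $z$ for the whole system has a plan for each class and a vector in $m(I,k)\Delta(I,k)$ for each short type with $|I|>k$. Its load $x(z)$ is the sum of these vectors and the fixed load, feeder by feeder. Plans form a bounded polytope $Z$ that the aggregator knows. The map $x$ is affine, and $x_d(z)$ is nonnegative with sum $\mathcal E_d$.

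The unknown data enter only through the *slacks*
$$s_i(z;\alpha,\beta)=L_i(\alpha)+R_i(\beta)-g(\alpha,\beta),\tag{7}$$
which lie between $-M$ and $M$.

*Lemma 2:* The load of any feasible vehicle schedules equals $x(z)$ for a plan $z$ with nonnegative slacks.

*Proof:* Write the schedule of each type as a mixture of $k$-element subsets of its window. A subset with $j$ slots in $I^-_\alpha$ adds its mass to $n^-(\alpha,j)$ and to $n^+(\beta,k-j)$, with empty parts ignored. Its two parts supply the load vectors.

For each $i$, exactly one of $j\ge i$ and $k-j\ge k+1-i$ holds. This gives (6). It also shows that all mass counted in $g(\alpha,\beta)$ is counted in $L_i(\alpha)$ or in $R_i(\beta)$. □

## IV. Price protocol

### A. Estimating the slacks

Since masses are nonnegative, each slack matrix is *Monge*:
$$s(\alpha,\beta)+s(\alpha',\beta')\le s(\alpha,\beta')+s(\alpha',\beta)\qquad(\alpha\le\alpha',\ \beta\le\beta').\tag{8}$$
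The next lemma estimates every entry of such a matrix from a few chains.

*Lemma 3:* Let $s$ be a Monge matrix on $[0,A]\times[0,B]$.

(a) The minimum $\rho(\alpha)$ of every row and its largest minimizer can be found from $O(\log(A+1))$ chains. This minimizer is nondecreasing in $\alpha$.

(b) Suppose that $s\ge0$ and $\max s-\min s\le2M$, and let $0<\lambda_0\le M$. From $O(\log(A+B)\log(2M/\lambda_0))$ chains one can compute a matrix $\hat s$ with
$$s\le\hat s\le4s+2\lambda_0.\tag{9}$$

*Proof:* For $\lambda\ge0$, let $b_\lambda(\alpha)$ be the largest $\beta$ with $s(\alpha,\beta)\le\rho(\alpha)+\lambda$.

*Step 1: $b_\lambda$ is nondecreasing.* Let $\alpha<\alpha'$ and $\beta=b_\lambda(\alpha)$, and let $\beta'$ minimize row $\alpha'$. If $\beta'\ge\beta$, then $b_\lambda(\alpha')\ge\beta$. Otherwise (8) gives
$$s(\alpha',\beta)\le s(\alpha,\beta)+s(\alpha',\beta')-s(\alpha,\beta')\le\rho(\alpha')+\lambda,$$
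with the same conclusion.

*Step 2: computing $b_\lambda$.* Process the rows by bisection. At each stage, take the middle row of every gap between processed rows. Read it between the values of $b_\lambda$ at the two ends of the gap, using $0$ and $B$ at the borders. By Step 1, this range contains the required column, and the entries read in one stage form a chain.

For $\lambda=0$, choose the largest minimizer in the range. This also gives $\rho(\alpha)$ and proves (a).For $\lambda>0$, use the known $\rho(\alpha)$ to choose the largest column that meets the threshold.

*Step 3: the estimate.* Compute $b_\lambda$ for $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, until $\lambda\ge2M$. Put $V(\alpha,\beta)=\rho(\alpha)+\lambda$ for the smallest of these values with $b_\lambda(\alpha)\ge\beta$. Then $s(\alpha,\beta')\le V(\alpha,\beta)$ for some $\beta'\ge\beta$.

This value of $\lambda$ is at most $\max\{\lambda_0,\,2(s(\alpha,\beta)-\rho(\alpha))\}$. Since $\rho\ge0$, we get $V\le2s+\lambda_0$.

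Exchanging rows and columns gives a matrix $W\le2s+\lambda_0$ such that $s(\alpha',\beta)\le W(\alpha,\beta)$ for some $\alpha'\ge\alpha$. By (8) and $s(\alpha',\beta')\ge0$,
$$s(\alpha,\beta)\le s(\alpha,\beta')+s(\alpha',\beta)\le V(\alpha,\beta)+W(\alpha,\beta).$$
So $\hat s=V+W$ satisfies (9). □

### B. Dispatch

The aggregator does not learn the masses of all long windows. It can nevertheless turn a plan into schedules.

*Lemma 4:* Let $\delta\ge0$, and suppose that in every class the slacks of $z$ are at least $-\delta M$. After $O(K^2\log^2w)$ rounds and one dispatch message, the vehicles have feasible schedules whose totals satisfy
$$\|x_d-x_d(z)\|_1\le2\delta\,\mathcal E_d\qquad\forall d.$$

*Proof:* Short types follow the plan exactly. Fix a class and write $m_{\alpha\beta}=m(I_{\alpha\beta},k)$. Let $h_\alpha$ be the piecewise linear interpolation of the row sums
$$h_\alpha(\beta)=g(\alpha,\beta)-g(\alpha-1,\beta).$$

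*Step 1: a threshold for each $i$.* Define
$$\tilde L_i(\alpha)=\max_\beta\,[g(\alpha,\beta)-R_i(\beta)].$$
Then $\tilde L_i(0)=0$ and $\tilde L_i\le L_i+\delta M$. Lemma 3(a), applied to $R_i-g$, computes $\tilde L_i$ and nondecreasing maximizers $b(\alpha)$.

Using the maximizer of each of two consecutive rows in the other row gives
$$h_\alpha(b(\alpha-1))\le\tilde L_i(\alpha)-\tilde L_i(\alpha-1)\le h_\alpha(b(\alpha)).$$
So there is a real $\gamma_i(\alpha)$ between $b(\alpha-1)$ and $b(\alpha)$ with
$$h_\alpha(\gamma_i(\alpha))=\tilde L_i(\alpha)-\tilde L_i(\alpha-1).$$
Two chains give all the values of $h_\alpha$ needed to find it. The function $\gamma_i$ is nondecreasing.

Put $\pi_i(\alpha,\beta)=\min\{1,\max\{0,\gamma_i(\alpha)-\beta+1\}\}$. Then
$$\sum_{\alpha'\le\alpha}\sum_\beta m_{\alpha'\beta}\,\pi_i(\alpha',\beta)=\tilde L_i(\alpha)\le L_i(\alpha)+\delta M.\tag{10}$$
For a given $\beta$, the rows with $\gamma_i(\alpha)<\beta$ form an initial segment $1\le\alpha\le\alpha_0$, possibly with $\alpha_0=0$. Only these rows contribute to the next sum, so
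$$\sum_\alpha\sum_{\beta'\le\beta}m_{\alpha\beta'}\,(1-\pi_i(\alpha,\beta'))=g(\alpha_0,\beta)-\tilde L_i(\alpha_0)\le R_i(\beta).\tag{11}$$

*Step 2: splitting the types.* For each $\alpha$, sort the thresholds as $\gamma_{(1)}(\alpha)\ge\dots\ge\gamma_{(k)}(\alpha)$. Each $\gamma_{(i)}$ is again nondecreasing. Define $\pi_{(i)}$ from $\gamma_{(i)}$ as above, and set $\pi_{(0)}=1$ and $\pi_{(k+1)}=0$.

For $0\le j\le k$, the fraction $\pi_{(j)}-\pi_{(j+1)}$ of type $(I_{\alpha\beta},k)$ will take $j$ units on the left and $k-j$ on the right. Let $\hat n^-$ and $\hat n^+$ be the resulting one-sided masses.

The aggregator can compute these masses. On the left,
$$\sum_{j\ge i}\hat n^-(\alpha,j)=h_\alpha(\gamma_{(i)}(\alpha)),$$
which is known from Step 1. On the right, let $\alpha_0$ be the last row with $\gamma_{(i)}(\alpha)<\beta$, or $0$ if there is none. As in (11),
$$\sum_{\beta'\le\beta}\ \sum_{j\ge k+1-i}\hat n^+(\beta',j)=g(\alpha_0,\beta)-\sum_{\alpha\le\alpha_0}h_\alpha(\gamma_{(i)}(\alpha)).$$
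Since $\alpha_0$ is nondecreasing in $\beta$, this needs one more chain for each $i$. Hence the aggregator knows the polytope
$$Q=\sum_{\alpha,j}\hat n^-(\alpha,j)\,\Delta(I^-_\alpha,j)+\sum_{\beta,j}\hat n^+(\beta,j)\,\Delta(I^+_\beta,j).$$

*Step 3: the planned load $y$ of the class is within $\ell_1$ distance $2k\delta M$ of $Q$.* By the minimax theorem, it suffices to show that
$$\min_{v\in Q}p^Tv\le p^Ty+2k\delta M\qquad\text{whenever }\|p\|_\infty\le1.\tag{12}$$
Both $y$ and the points of $Q$ have sum $kM$. We may therefore shift $p$ and assume $0\le p^t\le2$.

Let $c_i^-(\alpha)$ be the $i$-th smallest price in $I^-_\alpha$. Let $c_i^+(\beta)$ be the $(k+1-i)$-th smallest price in $I^+_\beta$. Then
$$\min_{v\in Q}p^Tv=\sum_{\alpha,\beta}m_{\alpha\beta}\sum_{i=1}^k\big[\pi_{(i)}\,c_i^-(\alpha)+(1-\pi_{(i)})\,c_i^+(\beta)\big].\tag{13}$$
The difference $c_i^-(\alpha)-c_i^+(\beta)$ is nondecreasing in $i$, while $\pi_{(i)}$ is nonincreasing. By the rearrangement inequality, replacing $\pi_{(i)}$ with $\pi_i$ does not decrease (13).

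The sequences $c_i^-$ and $c_i^+$ are nonincreasing in $\alpha$ and $\beta$, and lie between $0$ and $2$. Summation by parts with (10) and (11) thus bounds (13) by
$$\sum_i\Big[\sum_\alpha\big(L_i(\alpha)-L_i(\alpha-1)\big)c_i^-(\alpha)+\sum_\beta\big(R_i(\beta)-R_i(\beta-1)\big)c_i^+(\beta)\Big]+2k\delta M.$$
The sum over $i$ is the least cost of any load compatible with the planned masses $n^\pm$. It is therefore at most $p^Ty$, which proves (12).

*Step 4: the message.* The aggregator chooses a point of $Q$ closest to $y$. This gives schedules $v^-_{\alpha j}\in\Delta(I^-_\alpha,j)$ and $v^+_{\beta j}\in\Delta(I^+_\beta,j)$, with $v^\pm=0$ for $j=0$. It broadcasts these schedules, the sorted thresholds and the schedules of the short types. Type $(I_{\alpha\beta},k)$ uses
$$\sum_{j=0}^k(\pi_{(j)}-\pi_{(j+1)})\,(v^-_{\alpha j}+v^+_{\beta,k-j})\in\Delta(I_{\alpha\beta},k).$$
The total over the class is the chosen point of $Q$. The energies $kM$ of the classes sum to at most $\mathcal E_d$, which gives the error bound. Each pair $(k,i)$ uses $O(\log w)$ sweeps, which gives the number of rounds. □

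### C. Algorithm and convergence

---

**Algorithm 1** Load shaping by slack estimation

**Initialization** Set $J=\lceil\log_{4/3}(4/\varepsilon)\rceil$ and $\eta=\varepsilon/(4J)$. Measure the short types, the fixed load and the class masses as in Section III-B. Discard classes with $M=0$. Choose $z^0\in Z$ with $n^-(1,k)=M$ in each class and all other masses zero.

**for** $\tau=0$ **to** $J-1$ **do**

**1) Estimate.** For each class and each $i$, apply Lemma 3(b) to $s_i(z^\tau)+\tau\eta M$, with $\lambda_0=2\eta M$. Call the result $\hat s_i$.

**2) Optimize.** Let $y^\tau$ minimize $H(x(y))$ over $y\in Z$, subject to
$$s_i(y)-s_i(z^\tau)\ge-\hat s_i\qquad\text{for every class and every }i.\tag{14}$$

**3) Average.** Set $z^{\tau+1}=\tfrac34z^\tau+\tfrac14y^\tau$.

**end for**

**Output** Define $\bar y$ by $z^J=(3/4)^Jz^0+(1-(3/4)^J)\bar y$. Return $\bar x=x(\bar y)$, and dispatch $z^J$ by Lemma 4.

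---

The unknown matrix $g$ cancels in (14). Step 2 is therefore an explicit convex program, with a number of variables and linear constraints polynomial in $S$ and $T$.

*Theorem 1 (Single-session fleets):* Consider problem (2), for vehicles (1) with $E_n\le KP_n$ and $|I_n|\le w$, and let $0<\varepsilon\le1/2$. Algorithm 1 uses
$$O\big(K^2\log^2w\,\log^2(1/\varepsilon)\big)$$
rounds and one dispatch message. It produces a load $\bar x$, and schedules $u_n\in\Omega_n$ with feeder totals $x_d$, such that
$$H(\bar x)\le H^*,\qquad\|x_d-\bar x_d\|_1\le\varepsilon\,\mathcal E_d\quad\forall d.\tag{15}$$
The implied constant is absolute.

*Proof:* We first control the slacks, then the cost, and then the error.

*Step 1: $s_i(z^\tau)\ge-\tau\eta M$ for all $\tau$.* The slacks of $z^0$ equal $0$ for $\alpha=0$ and $M-g(\alpha,\beta)$ otherwise, so the claim holds for $\tau=0$.

Suppose that it holds for $\tau$. Then Lemma 3(b) applies, and
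$$s_i(z^\tau)\le\hat s_i\le4s_i(z^\tau)+4(\tau+1)\eta M.\tag{16}$$
By the left inequality, every plan with nonnegative slacks satisfies (14). By Lemma 2, the program in Step 2 of the algorithm is feasible and
$$H(x(y^\tau))\le H^*.\tag{17}$$
By (14) and the right inequality in (16),
$$s_i(z^{\tau+1})\ge s_i(z^\tau)-\tfrac14\hat s_i\ge-(\tau+1)\eta M.$$

*Step 2: cost.* The plan $\bar y$ is a convex combination of $y^0,\dots,y^{J-1}$. Convexity and (17) give $H(\bar x)\le H^*$.

*Step 3: error.* Every planned load on feeder $d$ has $\ell_1$ norm $\mathcal E_d$. Hence
$$\|x_d(z^J)-\bar x_d\|_1=(3/4)^J\,\|x_d(z^0)-\bar x_d\|_1\le\tfrac12\varepsilon\,\mathcal E_d.$$
Lemma 4, with $\delta=J\eta=\varepsilon/4$, adds an error of at most $\tfrac12\varepsilon\,\mathcal E_d$.

*Step 4: rounds.* There are $O(\log(1/\varepsilon))$ iterations and $O(K^2)$ pairs $(k,i)$. For each pair, Lemma 3(b) uses $O(\log w\,\log(1/\varepsilon))$ chains in every frame. One sweep serves all frames and feeders, and takes $O(\log w)$ rounds. Initialization and dispatch add $O(K^2\log^2w)$ rounds. □

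*Remark 2:* No grid-feasible starting point, Slater condition or Lipschitz constant is needed. For the load-shaping objective with feeder limits, (15) gives
$$\Big\|D+\sum_dx_d\Big\|\le\sqrt{H^*}+\varepsilon\sum_d\mathcal E_d.$$
The total violation of the limits of feeder $d$ is at most $\varepsilon\,\mathcal E_d$. The vehicle constraints hold exactly.

### D. Comparison of algorithms

Table II compares the dependence on the parameters. The methods measure accuracy in different ways, and the first four allow more general vehicles.

TABLE II: Number of price rounds

| Method | Rounds | Setting |
|---|---|---|
| Dual gradient [1] | $O((1+N/\sigma)\log\frac1\varepsilon)$ | No feeder limits, $\sigma>0$ |
| Accelerated gradient [4] | $O(\sqrt{1+N/\sigma}\,\log\frac1\varepsilon)$ | No feeder limits, $\sigma>0$ |
| Frank–Wolfe [5] | $O(1/\varepsilon)$ | No feeder limits |
| Cutting planes, cf. [6] | $ST$, up to logarithms | Convex network |
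| Measuring all masses (Lemma 1) | $O(Kw)$ | Model (1), convex network |
| Theorem 1 | $O(K^2\log^2w\,\log^2\frac1\varepsilon)$ | Model (1), convex network |

The fifth row follows by measuring all windows as we measured the short ones. Theorem 1 is an asymptotic improvement when parking is long compared with charging. We do not claim that it is faster on a 24-slot day.

## V. Lower bounds

In this section protocols may be randomized and may use arbitrary price vectors. There is one feeder, and ties in a vehicle's problem are broken in favor of the earliest slot. Let $x^*$ denote the optimal load.

### A. Interrupted availability

*Theorem 2:* Let $H=\|x\|^2$, and consider one vehicle with $P=E=1$ that is plugged in during an arbitrary set of slots. There is a distribution of this set such that every protocol with at most $(T-1)/4$ rounds returns an estimate $\bar x$ with
$$\mathbb E\|\bar x-x^*\|^2\ge\frac{T-1}{16T^2}.$$

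*Proof:* Make slot 1 available, and every other slot available independently with probability $1/2$. Then $x^*$ is uniform on the available slots.

To answer a price, inspect the slots from the cheapest upward until an available one is found. This inspects at most two new slots per round in expectation. So, in expectation, at least $(T-1)/2$ of the random slots are never inspected.

Given all inspections, such a slot has optimal load $0$ with probability $1/2$, and at least $1/T$ otherwise. It contributes at least $1/(8T^2)$ to the expected squared error. □

In this example, (15) implies $\|\bar x-x^*\|=O(\sqrt\varepsilon)$. Achieving (15) for $\varepsilon=c/T$, with $c$ a small constant, therefore takes $\Omega(T)$ rounds, although $K=1$.

### B. Time-varying power limits

We return to the model of [1]. Vehicles have lower and upper power limits in each slot and a minimum energy, and they minimize $p^Tu+\sigma\|u\|^2$. We take $D=0$, so the objective is $\|x\|^2+\sigma\sum_n\|u_n\|^2$. The dual function is
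$$G(\mu)=-\tfrac14\|\mu\|^2+\sum_n\min_{u\in\Omega_n}\big(\mu^Tu+\sigma\|u\|^2\big),$$
with maximizer $\mu^*=2x^*$. The aggregator may also read the total degradation cost in each round.

*Theorem 3:* Let $N$ be a multiple of $3$, let $\sigma\ge0$, and let $n$ be an integer with $2\le n\le T$ and $6\sigma n^2\le N$. There are a distribution of fleets and a starting price $\mu_0$ such that $\mathbb E[G(\mu^*)-G(\mu_0)]\le7/n$, while every protocol with at most $n/20$ rounds returns a price $\mu$ with
$$\mathbb E[G(\mu^*)-G(\mu)]\ge\frac1{96n}.$$
Hence reducing the dual gap by a factor of $700$ takes $\Omega(\min\{T,\sqrt{N/\sigma}\})$ rounds in the worst case.

*Proof:* We use only the first $n$ slots. Put $h=n/2$ and $\sigma'=3\sigma/N\le1/(2n^2)$.

*Step 1: the fleet.* Draw $e_t$ independently and uniformly from $[1,2n]$, and put $P^t=\max\{0,n+1-e_t\}$. Write $P^t=h(1+\cos\vartheta_t)$.

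The first vehicle has limits $0\le u^t\le P^t$ and needs energy at least $\sum_tP^t-1$. Two more vehicles have the fixed powers $h(1+\cos(\vartheta_t\pm2\pi/3))$. The three powers in a slot have sum $3h$, and their squares have a constant sum. Replace each vehicle by $N/3$ copies scaled by $3/N$, which turns $\sigma$ into $\sigma'$.

Let $y=P-u$ be the load shed by the first vehicle. It is nonnegative, has sum at most $1$, and is supported on $\mathcal A=\{t:P^t>0\}$. The total load is $3h\mathbf 1-y$. Up to a known constant, the degradation cost is $\sigma'(\|y\|^2-2P^Ty)$.

If $\mathcal A\ne\emptyset$, the optimum sheds the whole unit. With $\bar P$ the mean of $P^t$ on $\mathcal A$, the optimality conditions give
$$y^{*t}=\frac1{|\mathcal A|}+\frac{\sigma'(P^t-\bar P)}{1+\sigma'},\qquad\frac1{2n}\le y^{*t}\le\frac3{2|\mathcal A|}\qquad(t\in\mathcal A).\tag{18}$$

*Step 2: a round reveals little.* At price $p$, the vector $y$ maximizes $\sum_t(p^t+2\sigma'P^t)y^t-\sigma'\|y\|^2$. For $\sigma'>0$, it is determined by the slots of $\mathcal A$ whose score $p^t+2\sigma'P^t$ is less than $2\sigma'$ below the best score. For $\sigma'=0$, it is determined by the first best slot.

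Give each cell $(t,e)$, for $1\le e\le n$, the score $p^t+2\sigma'(n+1-e)$. Call the cell a *hit* if $e_t=e$. Inspect cells by decreasing score, breaking ties by $t$ and then by $e$, until a hit occurs. If $\sigma'>0$, also inspect the remaining cells whose score is less than $2\sigma'$ below that of the hit. There is at most one such cell per slot. The inspected cells determine both the load and the cost.

In each slot, cells are inspected in increasing order of $e$. A new cell of a slot with no known hit is therefore a hit with conditional probability between $1/(2n)$ and $1/n$. So a round yields at most two new hits in expectation.

After $q\le n/20$ rounds, the expected number of hits is at most $2q$. The expected number of cells inspected up to and including the hits of their slots is then at most $4nq$. Call a slot *open* if it has no known hit and fewer than $n/2$ inspected cells. The expected number of open slots is at least $n-2q-8q\ge n/2$.

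*Step 3: the remaining gap.* Given all inspections, an open slot lies outside $\mathcal A$ with probability at least $1/2$, and inside it with probability at least $1/3$. By (18), any estimate of $x^{*t}$ errs by at least $1/(4n)$ with probability at least $1/3$. Strong concavity gives
$$\mathbb E[G(\mu^*)-G(\mu)]\ge\mathbb E\|\mu/2-x^*\|^2\ge\frac n2\cdot\frac13\cdot\frac1{16n^2}=\frac1{96n}.$$

*Step 4: the initial gap.* Take $\mu_0=6h\mathbf 1$. The gap is zero if $\mathcal A=\emptyset$. Otherwise, omitting the known constant,
$$G(\mu_0)\ge9h^2n-6h-2\sigma'n,\qquad G(\mu^*)\le9h^2n-6h+\|y^*\|^2.$$
By (18), the gap is at most $3/(2|\mathcal A|)+1/n\le3/(|\mathcal A|+1)+1/n$. Since $|\mathcal A|$ is binomial with parameters $n$ and $1/2$, we have $\mathbb E[1/(|\mathcal A|+1)]\le2/(n+1)$. The expected gap is therefore at most $7/n$. □

*Remark 3:* For $\sigma>0$, accelerated dual ascent [4] reduces the gap by any fixed factor in $O(\sqrt{1+N/\sigma})$ rounds. Theorem 3 matches this whenever $1\ll\sqrt{N/\sigma}\le T$.

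## VI. Conclusion

The number of price rounds depends sharply on the vehicle model. In the general model of [1], no protocol can beat $\min\{T,\sqrt{N/\sigma}\}$ by more than a constant factor. For single-session, charge-only vehicles with constant ratings, the unregularized problem can be solved on any convex network in a number of rounds that is quadratic in the charging time and polylogarithmic in the parking time and accuracy. For these vehicles, optimal load shaping does not have to be traded for a linear convergence rate.

Theorem 1 does not cover discharging or a degradation term in the objective. We also do not know whether the factor $K^2$ can be made polylogarithmic.
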